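# Tight Worst-Case Rates for Damping and Momentum in Stochastic Difference-of-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The momentum-based DC algorithm (MDCA) of Chayti and Jaggi averages twice: it damps its iterates with weight $\eta$ and averages its stochastic gradients with weight $\alpha$. Existing guarantees tie $\eta$ to $\alpha$, so they do not show what each average contributes. For Polyak momentum we determine the worst-case DCA fixed-point residual, up to absolute constants, for **every** $(\eta,\alpha)\in(0,1]^2$. After an explicit number of iterations it has order

$$
\frac{\Delta}{\rho T}\Big(\frac1\eta+\frac{\chi\min\{\eta,\alpha\}}{\alpha^2}\Big)+\frac{\sigma^2}{\rho^2}\,(\alpha+\chi\eta),\qquad \chi=\frac L\rho(1-\alpha)^2 .
$$

Both averages are therefore necessary. Even with the best tuning, batch size one costs a factor $L/\rho$ more samples than large batches. For momentum-based variance reduction (MVR), the worst-case noise floor jumps from order $\alpha\sigma^2/\rho^2$ to order $\sigma^2/(\alpha\rho^2)$ as $\eta$ crosses a constant-factor window around $\rho\sqrt\alpha/L$. The analysis also gives MDCA an $\mathcal O(\epsilon^{-4})$ near-criticality guarantee when the concave part is nonsmooth.

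## 1 Introduction

The object of this paper is the stochastic difference-of-convex (DC) program

$$
\min_{x\in\mathbb R^n}\;F(x):=f(x)-H(x)-r(x). \tag{1}
$$

All three functions are convex. The functions $f$ and $r$ are known, and $H$ is seen through noisy gradients. In the notation of Chayti and Jaggi (2026), $f=G+r_1$ and $r=r_2$.

Their method, MDCA, modifies the DC algorithm (DCA) in two places. It replaces $\nabla H$ by a moving average with weight $\alpha$, and it moves only a fraction $\eta$ of the way to the solution of each subproblem. Their proof for Polyak momentum needs $\eta\lesssim\alpha\rho/L$, so that the average can track the current gradient. We ask what happens on the rest of the parameter square. *Can enough momentum replace damping, and what does each of the two contribute to the rate?*

**Stochastic DC: earlier work.** Non-asymptotic rates go back to Nitanda and Suzuki (2017) and Xu et al. (2019). Nguyen et al. (2025) use variance reduction with occasional large batches. Hu et al. (2024) reach near-criticality for nonsmooth components in $\mathcal O(\epsilon^{-4})$ steps, assuming bounded second moments of the subgradients. Chayti and Jaggi (2026) obtain $\mathcal O(\epsilon^{-4})$ and $\mathcal O(\epsilon^{-3})$ rates at constant batch size. Their one noise-floor example concerns $\eta=\alpha=1$, and they leave nonsmooth $H$ open. Tight rates are known for deterministic DCA (Abbaszadehpeivasti et al., 2021; Rotaru et al., 2024). We know of none for MDCA.

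**Momentum and lower bounds.** Gao et al. (2024) show that stochastic proximal gradient has a noise floor and that Polyak momentum removes it. The term $\alpha\sigma^2/\rho^2$ above is the counterpart of their observation. Our other noisy constructions use two older ideas. One is to place each noise sample in a new coordinate, as in the SGD lower bounds of Drori and Shamir (2020). The other is that time-correlated noise can drive a ratchet (Magnasco, 1993).

Our first descent inequality uses the primal–dual DC objective of Banert and Boţ (2019) and is related to the averaged surrogates of Mairal (2013). We have not seen the second one before.

**Contributions.**

- We prove **matching upper and lower bounds** for Polyak MDCA at all $(\eta,\alpha)$ (Theorem 1), and find the best rate over all tunings (Corollary 1).
- We show that **damping is necessary already in the plane**. For every $\alpha$ there is a fixed problem on which the undamped method, with probability at least $1/2$, keeps a residual of order $\sigma^2/\rho^2$ forever (Proposition 1).
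- We locate a **jump in the MVR noise floor** within a constant factor of the known stepsize (Theorem 2).
- We prove **convergence without smoothness of $H$** (Theorem 3). We also show that damping can be dropped if the exact subgradients of $r$ are averaged too (Proposition 2).

**Notation.** We put $h:=H+r$, $\beta:=1-\alpha$ and $\mu:=\min\{\eta,\alpha\}$. The convex conjugate of $\phi$ is $\phi^*$. The symbols $\asymp$ and $\lesssim$ hide absolute constants only.

## 2 Setup, assumptions, and convergence criteria

### 2.1 Problem and assumptions

Fix $\rho,\sigma,\Delta>0$.

**Assumption 1 (Convexity and initial gap).** $f$ is proper, closed and $\rho$-strongly convex. $H$ and $r$ are finite and convex. The starting point satisfies $x^0\in\operatorname{dom}f$ and $F(x^0)-\inf F\le\Delta$.

**Assumption 2 (Oracle).** $\nabla H_\xi(x)$ has mean $s(x)\in\partial H(x)$ and variance at most $\sigma^2$.

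**Assumption 3 (Smoothness).** $H$ is $L$-smooth, where $L\ge\rho$. We write $\kappa:=L/\rho$ and $\chi:=\kappa\beta^2$.

**Assumption 4 (Averaged smoothness, MVR only).** $\mathbb E\|\nabla H_\xi(x)-\nabla H_\xi(y)\|^2\le L^2\|x-y\|^2$.

Chayti and Jaggi also assume that $h$ is strongly convex. In all our hard instances $h$ is smooth and $(\rho/2)$-strongly convex, so our lower bounds hold under their assumptions.

### 2.2 Convergence criteria

Let $D_\phi(x,y):=\phi(x)+\phi^*(y)-\langle x,y\rangle\ge0$. It vanishes exactly when $y\in\partial\phi(x)$. We use two standard facts about a proper closed convex $\phi$:

$$
D_\phi(x,y)\ge\tfrac a2\|x-\nabla\phi^*(y)\|^2\ \text{ if $\phi$ is $a$-strongly convex},\qquad
D_\phi(x,y)\ge\tfrac1{2a}\|\nabla\phi(x)-y\|^2\ \text{ if $\phi$ is $a$-smooth}. \tag{2}
$$

In the first case $\nabla\phi^*(y)$ minimizes $\phi-\langle y,\cdot\rangle$, and $\nabla\phi^*$ is $(1/a)$-Lipschitz.

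Our main criterion is the fixed-point residual of Chayti and Jaggi,

$$
R_{\min}(x):=\min_{y\in\partial h(x)}\|\nabla f^*(y)-x\|^2 .
$$

It is zero exactly at DC-critical points, that is, where $\partial f(x)\cap\partial h(x)\ne\emptyset$. For nonsmooth $H$ we use

$$
\Gamma(x):=\min_y\,\{D_f(x,y)+D_h(x,y)\},\qquad x\in\operatorname{dom}f .
$$

The minimum is attained because $h$ is finite, which makes $D_h(x,\cdot)$ coercive. Hence $\Gamma$ has the same zero set.

**Lemma 1 (Small $\Gamma$ implies near-criticality).** *If $h$ is $\rho_2$-strongly convex with $0<\rho_2\le\rho$, then some $x'$ satisfies $\|x'-x\|^2\le2\Gamma(x)/\rho_2$ and $R_{\min}(x')\le4\Gamma(x)/\rho_2$.*

*Proof.* Take a minimizing $y$ and $x'=\nabla h^*(y)$, so that $y\in\partial h(x')$. By (2), $\|x-\nabla f^*(y)\|^2+\|x-x'\|^2\le2\Gamma(x)/\rho_2$. Both claims follow. ∎

## 3 Algorithm

We study MDCA with constant parameters, exact subproblem solutions and batch size one. The initial estimate $g^0$ averages $b_0\ge2/\alpha$ oracle calls at $x^0$.

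**Algorithm 1 (MDCA; Chayti and Jaggi, 2026).** For $t=0,1,\dots$:

1. Choose $w^t\in\partial r(x^t)$ and compute $\tilde x^{t+1}=\nabla f^*(g^t+w^t)$.
2. Set $x^{t+1}=x^t+\eta(\tilde x^{t+1}-x^t)$.
3. Draw a new sample $\xi$ and update
$$
\begin{aligned}
\text{Polyak:}\quad&g^{t+1}=\beta g^t+\alpha\nabla H_\xi(x^{t+1}),\\
\text{MVR:}\quad&g^{t+1}=\beta g^t+\nabla H_\xi(x^{t+1})-\beta\nabla H_\xi(x^t).
\end{aligned}
$$

The Polyak update is meant unless we say otherwise. Its worst-case performance is

$$
\mathcal W_T(\eta,\alpha):=\sup\ \frac1T\sum_{t<T}\mathbb E\,R_{\min}(x^t),
$$

where the supremum runs over all dimensions, all instances satisfying Assumptions 1–3, and all subgradient selections. We define $\mathcal W_T^{\rm MVR}$ in the same way, adding Assumption 4.

## 4 Analysis: two descent inequalities and the roles of damping and momentum

### 4.1 Momentum as an affine minorant

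Split $g^t=m^t+\zeta^t$, where

$$
m^0=s(x^0),\qquad m^{t+1}=\beta m^t+\alpha s(x^{t+1}).
$$

The noise satisfies $\mathbb E\|\zeta^{t+1}\|^2\le\beta^2\mathbb E\|\zeta^t\|^2+\alpha^2\sigma^2$. By induction $\mathbb E\|\zeta^t\|^2\le\alpha\sigma^2$, so

$$
\mathcal E:=\frac1\rho\sum_{t<T}\|\zeta^t\|^2\quad\text{satisfies}\quad\mathbb E\,\mathcal E\le\frac{T\alpha\sigma^2}\rho. \tag{3}
$$

The vector $m^t$ may be far from $\partial H(x^t)$, but it is always the slope of an affine minorant of $H$:

$$
\hat H_t(x):=\langle m^t,x\rangle-H^*(m^t)\le H(x),\qquad \hat H_0(x^0)=H(x^0).
$$

Let $I_t:=\hat H_{t+1}(x^{t+1})-\hat H_t(x^{t+1})$ and $S:=\sum_{t<T}I_t$. Telescoping gives

$$
M:=\sum_{t<T}\langle m^t,x^{t+1}-x^t\rangle=\hat H_T(x^T)-H(x^0)-S. \tag{4}
$$

**Lemma 2 (Improvement controls bias).** *We have $0\le\alpha D_H(x^{t+1},m^{t+1})\le I_t$. Under Assumption 3,*

$$
\|\nabla H(x^{t+1})-m^{t+1}\|^2\le\frac{2L\beta^2}{\alpha}I_t .
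$$

*Proof.* Convexity of $H^*$ gives $\hat H_{t+1}(x^{t+1})\ge\beta\hat H_t(x^{t+1})+\alpha H(x^{t+1})$. This says $I_t\ge\alpha D_H(x^{t+1},m^t)\ge0$. The first claim follows because $D_H(x^{t+1},m^{t+1})=D_H(x^{t+1},m^t)-I_t$. For the second, use $\nabla H(x^{t+1})-m^{t+1}=\beta(\nabla H(x^{t+1})-m^t)$ and (2). ∎

### 4.2 Descent inequalities

Both inequalities below hold on every sample path and use no smoothness. Put

$$
d^t:=\tilde x^{t+1}-x^t,\qquad A_t:=D_f(x^t,g^t+w^t)\ge\tfrac\rho2\|d^t\|^2 .
$$

**Lemma 3 (Descent at the iterate).** *For all $\eta,\alpha\in(0,1]$,*

$$
\frac\eta2\sum_{t<T}A_t+S\le\Delta+\eta\mathcal E .
$$

*Proof.* By convexity, $f(x^{t+1})-f(x^t)\le\eta(f(\tilde x^{t+1})-f(x^t))=\eta(\langle g^t+w^t,d^t\rangle-A_t)$. Young's inequality gives $\langle\zeta^t,d^t\rangle\le A_t/2+\|\zeta^t\|^2/\rho$. Hence

$$
f(x^{t+1})-f(x^t)\le\langle m^t+w^t,x^{t+1}-x^t\rangle-\frac\eta2A_t+\frac\eta\rho\|\zeta^t\|^2. \tag{5}
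$$

Sum over $t$. Then use (4), $\hat H_T\le H$, the inequality $\langle w^t,x^{t+1}-x^t\rangle\le r(x^{t+1})-r(x^t)$, and $F(x^T)\ge F(x^0)-\Delta$. ∎

This bound on $S$ is not tight when $\eta\ll\alpha$. In that regime we follow $F$ along a second sequence, which averages the subproblem solutions at the faster rate $\alpha$.

**Lemma 4 (Descent at a faster average).** *If $\eta\le\alpha$, then*

$$
S\le\frac{2\eta}\alpha\Delta+\eta\mathcal E .
$$

*Proof.* Let $\theta:=\eta/\alpha$ and $\hat x^0=\bar x^0=x^0$. Define

$$
\hat x^{t+1}=\beta\hat x^t+\alpha\tilde x^{t+1},\qquad\bar x^{t+1}=\beta\bar x^t+\alpha x^t .
$$

Induction gives $x^t=\theta\hat x^t+(1-\theta)\bar x^t$. Therefore

$$
\theta(\hat x^{t+1}-\hat x^t)=(x^{t+1}-x^t)-(1-\theta)\,\alpha(x^t-\bar x^t). \tag{6}
$$

For any finite convex $\phi$ and any $y\in\partial\phi(x^t)$,

$$
\alpha\langle y,x^t-\bar x^t\rangle\ge\alpha\big(\phi(x^t)-\phi(\bar x^t)\big)\ge\phi(\bar x^{t+1})-\phi(\bar x^t). \tag{7}
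$$

**Step 1 (the function $f$).** Since $g^t+w^t\in\partial f(\tilde x^{t+1})$,

$$
\begin{aligned}
f(\hat x^{t+1})-f(\hat x^t)&\le\alpha\Big(\langle g^t+w^t,\tilde x^{t+1}-\hat x^t\rangle-\tfrac\rho2\|\tilde x^{t+1}-\hat x^t\|^2\Big)\\
&\le\langle m^t+w^t,\hat x^{t+1}-\hat x^t\rangle+\tfrac\alpha{2\rho}\|\zeta^t\|^2 .
\end{aligned}
$$

**Step 2 (the function $r$).** By (6), (7) and convexity,

$$
\theta\sum_{t<T}\langle w^t,\hat x^{t+1}-\hat x^t\rangle\le r(x^T)-r(x^0)-(1-\theta)\big(r(\bar x^T)-r(x^0)\big)\le\theta\big(r(\hat x^T)-r(x^0)\big).
$$

**Step 3 (the function $H$).** Let $c_t:=\langle m^t,x^t-\bar x^t\rangle$. We have $x^{t+1}-\bar x^{t+1}=x^{t+1}-x^t+\beta(x^t-\bar x^t)$. Expanding $m^{t+1}$ and applying (7) at time $t+1$ gives

$$
c_{t+1}\ge\beta\langle m^t,x^{t+1}-x^t\rangle+\beta^2c_t+H(\bar x^{t+2})-H(\bar x^{t+1}).
$$

Sum over $t<T$, using $c_0=0$ and $\bar x^1=x^0$:

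$$
(1-\beta^2)\sum_{t<T}c_t\ge\beta M-c_T+H(\bar x^{T+1})-H(x^0).
$$

Now $H(\bar x^{T+1})\ge\hat H_T(\bar x^{T+1})=\hat H_T(x^T)-\beta c_T$. By (4), the right side above is at least $(1+\beta)(M-c_T)+S$. Hence $\alpha\sum_{t<T}c_t\ge M-c_T+S/2$.

Insert this into (6), and use (4) together with $(1-\theta)c_T=\theta\langle m^T,\hat x^T-x^T\rangle$:

$$
\theta\sum_{t<T}\langle m^t,\hat x^{t+1}-\hat x^t\rangle\le\theta M+(1-\theta)c_T-\tfrac{1-\theta}2S=\theta\big(\hat H_T(\hat x^T)-H(x^0)\big)-\tfrac{1+\theta}2S .
$$

**Step 4 (assemble).** Sum Step 1, multiply by $\theta$, and apply Steps 2–3 and $\hat H_T\le H$. This gives

$$
-\theta\Delta\le\theta\big(F(\hat x^T)-F(x^0)\big)\le-\tfrac12S+\tfrac\eta2\mathcal E .\qquad∎
$$

### 4.3 Tight rates: Polyak momentum

Let

$$
\mathcal B_T:=\frac{\Delta}{\rho\eta T}+\frac{\chi\mu\Delta}{\rho\alpha^2T}+\frac{\alpha\sigma^2}{\rho^2}+\frac{\chi\eta\sigma^2}{\rho^2},\qquad T_0:=6\Big(\frac1\eta+\frac{\kappa^2}\alpha\Big).
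$$

**Theorem 1 (Tight rate at all parameters).** *For all $\eta,\alpha\in(0,1]$ and $T\ge1$, we have $\mathcal W_T\le15\,\mathcal B_T$. If $T\ge T_0$, then also $\mathcal W_T\ge\mathcal B_T/30000$. The lower bound holds even for additive, state-independent noise and $3L$-smooth $r$.*

*Proof.* **Upper bound.** Since $\nabla f^*$ is $(1/\rho)$-Lipschitz,

$$
R_{\min}(x^t)\le3\|d^t\|^2+\frac3{\rho^2}\|\zeta^t\|^2+\frac3{\rho^2}\|\nabla H(x^t)-m^t\|^2 .
$$

By Lemma 2,

$$
\sum_{t<T}R_{\min}(x^t)\le\frac6\rho\sum_{t<T}A_t+\frac3\rho\mathcal E+\frac{6\chi}{\rho\alpha}S .
$$

Lemmas 3–4 give $\sum_{t<T} A_t\le2\Delta/\eta+2\mathcal E$ and $S\le2\mu\Delta/\alpha+\eta\mathcal E$. Take expectations and apply (3).

**Lower bound.** The appendices bound the four terms of $\mathcal B_T$, in order, by

- $2\,\mathcal W_T$ and $224\,\mathcal W_T$ (Appendix B),
- $400\,\mathcal W_T$ (Appendix C.1),
- $25600\,\mathcal W_T$ (Appendix C.3).

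Adding these proves the claim. ∎

**Remark 1 (Reading the noise floor).** As $T\to\infty$, the rate tends to a floor of order $(\alpha+\chi\eta)\sigma^2/\rho^2$. No damping removes the first term, so momentum is necessary. For $\alpha\le1/2$ the second term has order $\kappa\eta\sigma^2/\rho^2$, however small $\alpha$ is.

The reason is that noise can raise $F$ by about $\eta\alpha\sigma^2/\rho$ per step. Keeping a gradient error of norm $e$ requires $F$ to fall by only about $\alpha e^2/L$ per step. Momentum slows both processes by the same factor, and they balance at $e^2\asymp\kappa\eta\sigma^2$.

**Corollary 1 (Best tuning).** *For fixed $\rho,L,\sigma,\Delta$ and all sufficiently large $T$,*

$$
\inf_{\eta,\alpha}\mathcal W_T\asymp Q_T:=\sqrt{\frac{\kappa\Delta\sigma^2}{\rho^3T}} .
$$

*This order is attained by $\eta=\sqrt{\rho\Delta/(\kappa\sigma^2T)}$ and every $\alpha\in[\sqrt\kappa\,\eta,\ \kappa\eta]$.*

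*Proof.* For these parameters each term of $\mathcal B_T$ is at most $Q_T$. Conversely, if $T\ge T_0$ and $\alpha\le1/2$, the first and fourth terms sum to at least $Q_T$. If $T\ge T_0$ and $\alpha>1/2$, the third term is at least $\sigma^2/(2\rho^2)$. If $T<T_0$, Step 4 of Appendix B gives a positive lower bound independent of $T,\eta,\alpha$. ∎

Reaching residual $\epsilon^2$ thus takes order $\kappa\Delta\sigma^2/(\rho^3\epsilon^4)$ iterations. So the complexity in Theorem 3 of Chayti and Jaggi is tight for MDCA. Their tuning has $\alpha\asymp\kappa\eta$, and Lemma 4 shows that $\alpha$ can be $\sqrt\kappa$ times smaller at no loss.

For comparison, take $\eta=\alpha=1$ and treat a batch of size $b$ as one oracle call. The upper bound becomes $15(\Delta/(\rho T)+\sigma^2/(b\rho^2))$, which needs only $\mathcal O(\Delta\sigma^2/(\rho^3\epsilon^4))$ samples for small $\epsilon$. Batch size one therefore costs a factor of order $\kappa$ in this criterion.

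The instance for the fourth term of $\mathcal B_T$ has a dimension that grows with $T$. The failure of the undamped method does not depend on this.

**Proposition 1 (Failure without damping in the plane).** *For every $\alpha\in(0,1]$ there is an instance on $\mathbb R^2$ satisfying Assumptions 1–4, with $L=\rho$ and some finite $\Delta$, on which MDCA with $\eta=1$ satisfies*

$$
\mathbb P\Big(R_{\min}(x^t)\ge\frac{\sigma^2}{1600\rho^2}\ \text{ for all }t\ge0\Big)\ge\frac12 .
$$

In this instance the averaged noise pushes one coordinate up a sawtooth. The other coordinate descends a slope of order $\sigma$, slowly enough that $F$ stays bounded below. The proof is in Appendix D.

### 4.4 Noise floor: MVR

Let $\mathcal N(\eta,\alpha):=\sup_{\Delta>0}\limsup_{T\to\infty}\mathcal W_T^{\rm MVR}$.

**Theorem 2 (The MVR floor jumps).** *For $\eta,\alpha\in(0,1]$,*

$$
\mathcal N\asymp\frac{\alpha\sigma^2}{\rho^2}\quad\text{if }\ \kappa\eta\le\tfrac14\sqrt\alpha,\qquad\qquad
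\mathcal N\asymp\frac{\sigma^2}{\alpha\rho^2}\quad\text{if }\ \kappa\eta\ge4\pi\sqrt\alpha .
$$

The upper bound in the first regime is essentially Theorem 4 of Chayti and Jaggi. The second regime shows that their stepsize is within a constant factor of one whose floor is larger by order $\alpha^{-2}$. There, MVR is worse than using no momentum, by a factor of order $1/\alpha$. The proof is in Appendix E.

## 5 Nonsmooth and undamped variants

Lemma 3 does not use smoothness, so it also applies when $H$ is nonsmooth.

**Theorem 3 (Nonsmooth concave part).** *Under Assumptions 1–2 alone,*

$$
\frac1T\sum_{t<T}\mathbb E\,\Gamma(x^t)\le\frac\Delta T\Big(\frac4\eta+\frac1\alpha\Big)+\frac{(5\alpha+\eta)\sigma^2}\rho .
$$

*With $\eta=\alpha=\min\{1,\sqrt{\rho\Delta/(\sigma^2T)}\}$, the right side is $\mathcal O\big(\sqrt{\Delta\sigma^2/(\rho T)}+\Delta/T\big)$.*

*Proof.* Take $y=m^t+w^t$ in the definition of $\Gamma$. Since $h^*(y)\le H^*(m^t)+r^*(w^t)$, we have $D_h(x^t,y)\le D_H(x^t,m^t)$. By Lemma 2 these terms sum to at most $S/\alpha$. Smoothness of $f^*$ gives

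$$
D_f(x^t,y)\le A_t-\langle d^t,\zeta^t\rangle+\frac{\|\zeta^t\|^2}{2\rho}\le2A_t+\frac{\|\zeta^t\|^2}\rho .
$$

So $\sum_{t<T}\Gamma(x^t)\le2\sum_{t<T} A_t+\mathcal E+S/\alpha$. Apply Lemma 3 and (3). ∎

When $h$ is strongly convex, Lemma 1 turns this into a near-criticality guarantee. After $\mathcal O(\epsilon^{-4})$ samples, a uniformly random iterate is within mean squared distance $\epsilon^2$ of a point with expected residual at most $\epsilon^2$. The exponent agrees with Hu et al. (2024). Here it is attained by MDCA itself, with only a variance bound on the oracle.

The need for damping comes from combining an averaged gradient of $H$ with an unaveraged subgradient of $r$. Averaging both removes it. The resulting recursion has the form of online EM (Cappé and Moulines, 2009), and Niu (2026) studies its smooth deterministic version.

**Proposition 2 (Averaging the exact term too).** *Let Assumptions 1–2 hold and let $h$ be $\rho_2$-strongly convex. Run Algorithm 1 with $\eta=1$ on the decomposition $(f,h,0)$, using the oracle $\nabla H_\xi(x)+w$ with $w\in\partial r(x)$. Then*

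$$
\frac1T\sum_{t=1}^T\mathbb E\,\Gamma(x^t)\le\frac\Delta{\alpha T}+\frac{\sigma^2}{2\rho_2}\Big(\alpha+\frac1T\Big).
$$

*If $h$ is $L_h$-smooth, the average of $\mathbb E R_{\min}(x^t)$ is at most $2L_h/\rho^2$ times this bound.*

*Proof.* Let $\Psi:=h^*-f^*$ be the dual objective of Toland (1978). Since $x^{t+1}=\nabla f^*(g^t)$, we have $\Psi(g^t)\ge F(x^{t+1})$. Let $y\in\partial h(x^{t+1})$ be the mean of the next oracle call. Conditionally on the past, smoothness of $h^*$ and convexity of both conjugates give

$$
\mathbb E\,h^*(g^{t+1})\le\beta h^*(g^t)+\alpha h^*(y)+\frac{\alpha^2\sigma^2}{2\rho_2},\qquad
\mathbb E\,f^*(g^{t+1})\ge f^*(g^t)+\alpha\langle x^{t+1},y-g^t\rangle .
$$

So $\Psi$ decreases in conditional expectation by at least $\alpha D_h(x^{t+1},g^t)-\alpha^2\sigma^2/(2\rho_2)$. Smoothness of $h^*$ and $f^*(g^0)\ge\langle x^0,g^0\rangle-f(x^0)$ give $\mathbb E\Psi(g^0)\le F(x^0)+\sigma^2/(2\rho_2b_0)$. Telescope, and use $\Gamma(x^{t+1})\le D_h(x^{t+1},g^t)$. In the smooth case, (2) gives $R_{\min}(x^{t+1})\le2L_hD_h(x^{t+1},g^t)/\rho^2$. ∎

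On the instance of Appendix C.3 with $\eta=1$ and $\alpha\le1/2$, the noise term of this variant is $\mathcal O(\alpha\kappa\sigma^2/\rho^2)$. Undamped MDCA has residual of order $\kappa\sigma^2/\rho^2$ on the same instance.

## 6 Discussion and Conclusion

**What was proved.** Momentum and damping control separate terms of the noise floor, and neither can replace the other. Theorem 1 gives the rate on the whole parameter square. Theorem 2 shows that the MVR floor jumps within a constant factor of the known stepsize. Smoothness of $H$ is not needed for near-criticality.

**Limitations and future directions.**

- The lower bounds concern MDCA with constant parameters and exact subproblem solutions. They do not apply to all algorithms.
- The hard instances depend on $(\eta,\alpha)$. Those producing the factor $\kappa$ use an exact cancellation and need not reflect typical problems.
- We have not optimized the constants or $T_0$. The MVR floor for $\frac14\sqrt\alpha<\kappa\eta<4\pi\sqrt\alpha$ is undetermined.

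## Appendix A. Truncation

In every construction, $x^0=0$, $F(0)=0$ and $h$ is differentiable. Write $\mathcal T(x):=\nabla f^*(\nabla h(x))$, so that $R_{\min}(x)=\|\mathcal T(x)-x\|^2$. We call $\tilde x^{t+1}$ and $\mathcal T(x^t)$ the *test points* at time $t$.

An index $t<T$ is *late* if $t\ge T/3$. For $T\ge4$, at least half of the indices are late. If $T\ge T_0$, every late index satisfies $t\ge2/\eta+2\kappa^2/\alpha$.

The next lemma lets us check the lower bound on $F$ at test points only.

**Lemma 5.** *Let $f$ and $h$ be $\rho$-strongly convex, and replace $f$ by $f_\Delta:=\max\{f,h-\Delta\}$. The new instance satisfies Assumption 1. On any sample path with $F(\tilde x^{t+1})\ge-\Delta$ for all $t<T$, the iterates are unchanged. On such a path, $R_{\min}(x^t)$ is also unchanged whenever $F(\mathcal T(x^t))\ge-\Delta$.*

*Proof.* The function $f_\Delta$ is closed and $\rho$-strongly convex, and the new objective is $\max\{F,-\Delta\}$. We have $f_\Delta\ge f$, with equality where $F\ge-\Delta$. So a minimizer of $f-\langle y,\cdot\rangle$ at which $F\ge-\Delta$ is also the unique minimizer of $f_\Delta-\langle y,\cdot\rangle$. Induct on $t$. ∎

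## Appendix B. Lower bounds without noise

**Step 1 (instance).** Fix $\delta>0$ and $\Lambda\in\{0,L\}$. Let $\ell$ vanish on $(-\infty,0]$ and interpolate linearly the values

$$
\ell_t:=\ell(\delta t)=\delta\frac\beta\alpha(1-\beta^t),\qquad t=0,1,\dots
$$

The function $\ell$ is nondecreasing and $1$-Lipschitz, with $0\le\ell\le\delta/\alpha$. Moreover,

$$
\ell_{t+1}=\beta(\ell_t+\delta),\qquad \ell_t\ge\tfrac12\delta\beta\min\{t,1/\alpha\}.
$$

Let $U(u):=\int_0^u\ell$ and $\tau:=(\Lambda+\rho)\delta/\eta$. On $\mathbb R^2$, with an exact oracle, take

$$
\begin{aligned}
f&=\tfrac{\Lambda+\rho}2u^2+\tfrac\rho2v^2,\qquad H=\tfrac\Lambda4(u+v)^2,\\
r&=\big[\tfrac\Lambda4(u-v)^2-\tfrac\Lambda2U(u-v)\big]+\Lambda U(u)+\tau u+\tfrac\rho2(u^2+v^2).
\end{aligned}
$$

The bracket is convex because $\ell$ is $1$-Lipschitz. Thus $H$ is $\Lambda$-smooth, and $r$ is $\rho$-strongly convex and $3L$-smooth. Since $U\ge0$,

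$$
F(u,v)\ge-\tfrac\Lambda2v^2-\tau u-\Lambda U(u). \tag{8}
$$

**Step 2 (trajectory).** We claim that $x^t=(\delta t,0)$ and $g^t=\frac\Lambda2(\delta t-\ell_t)(1,1)$. If this holds at time $t$, then $g^t+w^t=((\Lambda+\rho)\delta t+\tau,\,0)$. Hence $\tilde x^{t+1}=(\delta t+\delta/\eta,0)$, and the recursion for $\ell_t$ completes the induction.

Since $\nabla H(x^t)-g^t=\frac\Lambda2\ell_t(1,1)$,

$$
\mathcal T(x^t)-x^t=\Big(\frac\delta\eta+\frac{\Lambda\ell_t}{2(\Lambda+\rho)},\ \frac{\Lambda\ell_t}{2\rho}\Big). \tag{9}
$$

If $\eta T\ge2$, all test points with $t<T$ have $0\le u\le2\delta T$ and $|v|\le\frac12\kappa\delta\min\{T,1/\alpha\}$.

**Step 3 (the first two terms).** Take $\Lambda=0$ and $\delta^2=\eta^2\Delta/(\rho(1+\eta T))$. All test points have $F\ge-\tau\delta(T+1/\eta)=-\Delta$. Lemma 5 and (9) give, for every $T$,

$$
\mathcal W_T\ge\frac\Delta{\rho(1+\eta T)}. \tag{10}
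$$

For $T\ge T_0$ this is at least $\Delta/(2\rho\eta T)$.

Next take $\Lambda=L$ and $T\ge T_0$. By (8), the test points satisfy

$$
F\ge-\frac{L\kappa^2\delta^2}{8\alpha^2}-\frac{3L\delta}\mu\cdot2\delta T\ge-\frac{7L\delta^2T}\mu .
$$

Choose $\delta^2=\mu\Delta/(7LT)$, so that Lemma 5 applies. At late times (9) gives

$$
R_{\min}(x^t)\ge\frac{\kappa^2\beta^2\delta^2}{16\alpha^2}=\frac{\chi\mu\Delta}{112\rho\alpha^2T}.
$$

Hence $\mathcal W_T\ge\chi\mu\Delta/(224\rho\alpha^2T)$.

**Step 4 (short horizons, for Corollary 1).** Let $24\kappa^2\le T<T_0$. If $\eta T<12$, then (10) gives $\mathcal W_T\ge\Delta/(13\rho)$.

Otherwise $\alpha T<12\kappa^2$, so $\beta\ge1/2$. Take $\Lambda=L$. By (8) and $U(u)\le u^2/2$, the test points have $F\ge-3L\kappa^2\delta^2T^2$. Choose $\delta$ to make this equal to $-\Delta$. At late times $\ell_t\ge\delta T/(48\kappa^2)$, so (9) gives $\mathcal W_T\gtrsim\Delta/(L\kappa^4)$. ∎

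## Appendix C. Lower bounds with noise

### C.1 The term $\alpha\sigma^2/\rho^2$

Let $T\ge T_0$. On $\mathbb R$, let $f(x)=\rho x^2/2$ for $x\ge0$ and $f(x)=+\infty$ otherwise. Take $H=0$, $r(x)=\rho x^2/4$ and additive $\mathcal N(0,\sigma^2)$ noise. Then $x^0=0$ minimizes $F$, $R_{\min}(x)=x^2/4$ for $x\ge0$, and

$$
\tilde x^{t+1}=(x^t/2+g^t/\rho)_+\ge(g^t)_+/\rho .
$$

For $j\ge1/\alpha$, the variable $g^j$ is a centered Gaussian with variance at least $\alpha\sigma^2(1-\beta^{2j})/2\ge\alpha\sigma^2/3$. Hence $\mathbb E\tilde x^{j+1}\ge\sqrt{\alpha\sigma^2/(6\pi)}/\rho$.

For late $t$, these indices carry total weight at least $1-e^{-1}$ in the average $x^t$. Jensen's inequality then gives $\mathbb E R_{\min}(x^t)\ge\alpha\sigma^2/(200\rho^2)$. Therefore $\mathcal W_T\ge\alpha\sigma^2/(400\rho^2)$. ∎

### C.2 A two-dimensional block

The following block turns one noise sample into a lasting increase of $F$.

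Fix $\nu>0$, $0\le\gamma\le\nu/8$ and $\lambda\ge0$, and put $Z:=\eta\nu/(2\rho\alpha)$. Let $j,p,q$ be the odd functions that equal $1$ on $[1,\infty)$ and are given on $[0,1]$ by

$$
j(s)=s,\qquad p(s)=2s-s^2,\qquad q(s)=\alpha s+\beta s^2 .
$$

They are nondecreasing and $2$-Lipschitz. On $[0,1]$ we have $p-q=(1+\beta)s(1-s)$. Let $J,P,Q$ be their primitives vanishing at $0$. Define the even functions

$$
\begin{aligned}
f_0(z,v)&=\tfrac\rho2(z^2+v^2)+\tfrac\nu2|z|,\qquad H_0(z,v)=\gamma Z\,P\big(\tfrac{z+\lambda v}Z\big),\\
r_0(z,v)&=\tfrac\rho2(z^2+v^2)+\gamma Z\,Q\big(\tfrac{z-\lambda v}Z\big)+Z\big(\tfrac\nu2J-2\gamma Q\big)\big(\tfrac zZ\big),
\end{aligned}
$$

and let $F_0:=f_0-H_0-r_0$.

The function $H_0$ is convex and $L_0$-smooth, with $L_0:=2\gamma(1+\lambda^2)/Z$. Since $4\gamma\le\nu/2$, the last term of $r_0$ is convex. Thus $r_0$ is $\rho$-strongly convex and $(\rho+L_0+\rho\alpha/\eta)$-smooth.

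For $0<s<1$,

$$
\partial_zF_0(Zs,0)=\tfrac\nu2(1-s)-\gamma(p-q)(s)\ge\tfrac\nu4(1-s),
$$

and this derivative vanishes for $s>1$. Also $|\partial_vF_0|\le2\gamma\lambda$. Therefore

$$
F_0(z,v)\ge\frac{\nu Z}8\min\Big\{\frac{|z|}Z,1\Big\}-2\gamma\lambda|v|. \tag{11}
$$

**Lemma 6 (Response to one noise sample).** *Suppose the block is at the origin with $m=0$, and that $k=0,1,\dots$ steps later its noise is $\zeta=(\pm\nu'\beta^k,0)$. Call $k$ its age.*

*(i) If $0\le\nu'\le\nu/2$, the iterate and both test points stay at the origin.*

*(ii) If $\nu'=\nu$, then at age $k$ the point $\tilde x$ has $v=0$, and $\mathcal T(x)-x$ has*

$$
|v|=\frac{\gamma\lambda}\rho(1+\beta)\beta^k(1-\beta^k).
$$

*Both test points satisfy*

$$
F_0\ge\frac{\nu Z}8\Big(1-\big(1+\tfrac\alpha\eta\big)\beta^k\Big)_+-\frac{4\gamma^2\lambda^2}\rho\beta^k .
$$

*Proof.* Part (i) holds because $\partial f_0(0)=[-\nu/2,\nu/2]\times\{0\}$ and the gradients of $H_0,r_0$ vanish at $0$.

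For (ii), take the plus sign by symmetry and let $s_k:=1-\beta^k$. We claim that at age $k$,

$$
x=(Zs_k,0),\qquad m=\gamma q(s_k)(1,\lambda).
$$

This holds at $k=0$. Assume it at $k$, and write $s=s_k$ and $z=Zs$. Then

$$
\nabla H_0=\gamma p(s)(1,\lambda),\qquad w=\big(\rho z+\tfrac\nu2s-\gamma q(s),\ -\gamma\lambda q(s)\big),\qquad\zeta=(\nu(1-s),0).
$$

So $m+\zeta+w=(\rho z+\nu-\frac\nu2s,\,0)$, which gives $\tilde x=(z+\frac\nu{2\rho}(1-s),\,0)$. The damped step leads to $(Z(s+\alpha(1-s)),0)=(Zs_{k+1},0)$. Since $q(s_k)=s_ks_{k+1}$, direct substitution gives $\beta q(s_k)+\alpha p(s_{k+1})=q(s_{k+1})$. This proves the claim.

The exact step uses $\nabla H_0+w$ in place of $m+\zeta+w$. Its $v$-coordinate is $\gamma\lambda(p-q)(s)/\rho$, as stated, and this is at most $2\gamma\lambda\beta^k/\rho$. Its $z$-coordinate is at least

$$
z-\tfrac\nu{2\rho}(1-s)=Z\big(1-(1+\alpha/\eta)\beta^k\big).
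$$

The same lower bound holds for $\tilde x$. Now apply (11). ∎

### C.3 The term $\chi\eta\sigma^2/\rho^2$

Let $T\ge T_0$. If $\kappa\eta<\alpha$, this term is dominated by the one in C.1. So assume $\kappa\eta\ge\alpha$.

**Step 1 (instance).** Take the direct sum of $N:=(T+b_0)^2$ blocks with

$$
\nu=\alpha\sigma,\qquad\gamma=\nu/8,\qquad\lambda^2=\kappa\eta/\alpha .
$$

Then $L_0=\rho\alpha/(2\eta)+L/2\le L$, and $r$ is $3L$-smooth. The oracle returns $\nabla H$ with $\pm\sigma$ added to the $z$-coordinate of one block. The sign and the block are uniform and independent.

With probability at least $1/2$, the first $T+b_0$ sampled blocks are distinct. We work on this event. Blocks sampled for $g^0$ receive noise of size $\sigma/b_0\le\nu/2$, so they never move. At time $t$, exactly $t$ other blocks have been sampled. They follow Lemma 6(ii), with ages $0,\dots,t-1$.

**Step 2 (truncation).** Every $\tilde x^{t+1}$ has all $v$-coordinates zero, so $F(\tilde x^{t+1})\ge0$ by (11). Since $4\gamma^2\lambda^2/\rho=\kappa\nu Z/8$, summing Lemma 6 over the ages gives

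$$
F(\mathcal T(x^t))\ge\frac{\nu Z}8\Big(t-\frac1\eta-\frac{1+\kappa}\alpha\Big).
$$

This is nonnegative at late times, so Lemma 5 applies there.

**Step 3 (residual).** For late $t$,

$$
\sum_{k<t}\beta^{2k}(1-\beta^k)^2\ge\frac{\beta^2}{100\alpha}.
$$

Indeed, if $\alpha\ge1/4$, the term $k=1$ suffices. If $\alpha<1/4$, there are at least $1/(4\alpha)$ integers $k\in[1/(2\alpha),1/\alpha]$. Each has $\beta^k\in[(3/4)^4,e^{-1/2}]$ and contributes at least $1/25$.

Lemma 6 now gives

$$
R_{\min}(x^t)\ge\frac{\gamma^2\lambda^2}{\rho^2}\cdot\frac{\beta^2}{100\alpha}=\frac{\chi\eta\sigma^2}{6400\rho^2}.
$$

This holds for at least half of the indices, with probability at least $1/2$. Hence $\mathcal W_T\ge\chi\eta\sigma^2/(25600\rho^2)$. ∎

## Appendix D. Proof of Proposition 1

**Step 1 (instance).** Put

$$
\lambda=\sqrt\alpha\,\sigma/5,\quad\delta=\lambda/\rho,\quad K=\sigma+\lambda,\quad a=\lambda\delta/K,\quad\tau=\sigma/40 .
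$$

Let $\psi$ be the continuous function that equals $k$ on $[k\delta,(k+1)\delta-a]$ for each integer $k$, and is affine between these intervals. On $\mathbb R^2$ take

$$
f=\tfrac\rho2(z^2+u^2)-\tau u+\int_0^z\big(\lambda+K\lfloor s/\delta\rfloor\big)\,ds,\qquad H=\tfrac\rho2u^2,\qquad r=\tfrac\rho2z^2+K\int_0^z\psi .
$$

The oracle adds $\pm\sigma$, with a uniform sign, to the $z$-coordinate.

Both $f$ and $h$ are $\rho$-strongly convex, and $F$ has the form $F_1(z)-\tau u$ with $F_1(0)=0$. On each interval $[k\delta,(k+1)\delta]$, the function $F_1$ is concave, and its endpoint values differ by $\lambda\delta-Ka/2=\lambda\delta/2$. Thus $z\ge k\delta$ implies $F_1(z)\ge k\lambda^2/(2\rho)$.

**Step 2 (the coordinate $u$).** We have $u^{t+1}=(g_u^t+\tau)/\rho$ and $g_u^{t+1}=g_u^t+\alpha\tau$. So $u^{t+1}=\tau(1+\alpha t)/\rho$. The map $\mathcal T$ adds $\tau/\rho$ to $u$, which gives $R_{\min}\ge\tau^2/\rho^2$ everywhere.

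**Step 3 (the coordinate $z$).** The left $z$-derivative of $f$ at $k\delta$ is $(\lambda+K)k-\sigma$. At $(k+1)\delta$ it is $(\lambda+K)k+2\lambda$.

Suppose $z^t\ge k\delta$. Then $w_z^t\ge(\lambda+K)k$. Since $|g_z^t|\le\sigma$, both test points have $z\ge k\delta$. If also $g_z^t\ge2\lambda$, then $z^{t+1}\ge(k+1)\delta$.

Let $k_t:=\#\{j<t:g_z^j\ge2\lambda\}$. By induction $z^t\ge k_t\delta$, so both test points at time $t$ satisfy

$$
F\ge\frac{k_t\lambda^2}{2\rho}-\frac{\tau^2(2+\alpha t)}\rho. \tag{12}
$$

**Step 4 (frequency of upward steps).** Up to a geometrically vanishing error, $g_z^t$ equals the stationary ergodic sequence $X_t=\alpha\sigma\sum_{j\ge0}\beta^j\varepsilon_{t-j}$, where the $\varepsilon_j$ are independent uniform signs. The law of $X_t$ is symmetric, with variance $V\ge\alpha\sigma^2/2$ and fourth moment at most $3V^2$. The Paley–Zygmund inequality gives $\mathbb P(X_t\ge\sqrt\alpha\,\sigma/2)\ge1/24$.

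Since $\sqrt\alpha\,\sigma/2>2\lambda$, the ergodic theorem gives $\liminf k_t/t\ge1/24$ almost surely. Also

$$
\frac{\lambda^2}{48}=\frac{\alpha\sigma^2}{1200}>\frac{\alpha\sigma^2}{1600}=\alpha\tau^2 .
$$

So the right side of (12) is almost surely bounded below in $t$. Choose $\Delta$ such that it stays above $-\Delta$ with probability at least $1/2$, and apply Lemma 5. ∎

## Appendix E. Proof of Theorem 2

**Step 1 (upper bounds).** Let $e^t:=g^t-\nabla H(x^t)$, $V^t:=\mathbb E\|e^t\|^2$ and $N_\xi:=\nabla H_\xi-\nabla H$. Then $e^{t+1}=\beta e^t+\Xi_t$, where

$$
\Xi_t=N_\xi(x^{t+1})-\beta N_\xi(x^t)=\alpha N_\xi(x^{t+1})+\beta\big(N_\xi(x^{t+1})-N_\xi(x^t)\big)
$$

is conditionally centered. The two expressions give

$$
V^{t+1}\le\beta V^t+\min\big\{4\sigma^2,\ 2\alpha^2\sigma^2+2L^2\eta^2\,\mathbb E\|d^t\|^2\big\}.
$$

Inequality (5) holds with $(\nabla H(x^t),e^t)$ in place of $(m^t,\zeta^t)$. Summing it and using convexity of $H$ and $r$ gives

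$$
\sum_{t<T}\mathbb E\|d^t\|^2\le\frac{4\Delta}{\rho\eta}+\frac4{\rho^2}\sum_{t<T}V^t .
$$

Let $\bar V:=\frac1T\sum_{t<T}V^t$. Below, $\mathcal O(1/T)$ is uniform over instances with the given parameters. We obtain both

$$
\alpha\bar V\le4\sigma^2+\mathcal O(1/T)\qquad\text{and}\qquad(\alpha-8\kappa^2\eta^2)\bar V\le2\alpha^2\sigma^2+\mathcal O(1/T).
$$

Since $R_{\min}(x^t)\le2\|d^t\|^2+2\|e^t\|^2/\rho^2$, the average expected residual is at most $10\bar V/\rho^2+\mathcal O(1/T)$. Hence $\mathcal N\le40\sigma^2/(\alpha\rho^2)$ always, and $\mathcal N\le40\alpha\sigma^2/\rho^2$ if $\kappa\eta\le\sqrt\alpha/4$.

**Step 2 (first lower bound).** On the instance of C.1, the MVR and Polyak updates coincide. So $\mathcal N\ge\alpha\sigma^2/(400\rho^2)$.

**Step 3 (instance for the second lower bound).** Assume $\kappa\eta\ge4\pi\sqrt\alpha$, and set

$$
\delta=\frac{\eta\sigma}{4\rho\sqrt\alpha},\qquad\omega=\frac\pi\delta,\qquad\tau=\frac{\rho\delta}\eta .
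$$

Take $N=(T+b_0)^2$ blocks from C.2, with $\gamma=\lambda=0$ and $\nu=(1+\beta)\sigma$. Add one coordinate $u$, which contributes $\rho u^2/2$ to $f$ and $\rho u^2/2+\tau u$ to $r$. Here $H=0$. For a uniform sign $\varepsilon$ and an independent uniform block $i$, let

$$
H_\xi(x):=\varepsilon\,\frac\sigma\omega\sin(\omega z_i)\cos(\omega u).
$$

Its gradient has mean zero and norm at most $\sigma$. Its Hessian in $(z_i,u)$ has eigenvalues $-\varepsilon\sigma\omega\sin(\omega z_i\pm\omega u)$, and $\sigma\omega\le L$. So Assumptions 2–4 hold.

**Step 4 (trajectory).** Work on the event, of probability at least $1/2$, that the sampled blocks are distinct. A newly sampled block has $z_i=0$ at both query points, so the sample gradient has zero $u$-component. Hence $u^t=\delta t$ and $\cos(\omega u^t)=(-1)^t$.

Each MVR update therefore adds $\pm(1+\beta)\sigma=\pm\nu$ to a new block, and this contribution then decays by the factor $\beta$. The initial samples contribute $\sigma/b_0\le\nu/2$ each. Thus Lemma 6 describes every block.

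Put $c:=\eta\sigma^2/(16\rho\alpha)$, so that $\nu Z/8\ge c=\tau\delta$. Both test points at time $t$ have $u=\delta(t+1/\eta)$. They therefore satisfy

$$
F\ge c\Big(t-\frac1\alpha-\frac1\eta\Big)-c\Big(t+\frac1\eta\Big)=-c\Big(\frac1\alpha+\frac2\eta\Big).
$$

Apply Lemma 5 with $\Delta=c(1/\alpha+2/\eta)$, which does not depend on $T$. The coordinate $u$ gives $R_{\min}(x^t)\ge\delta^2/\eta^2=\sigma^2/(16\alpha\rho^2)$ for all $t<T$. Hence $\mathcal N\ge\sigma^2/(32\alpha\rho^2)$. ∎
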